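\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Do}{do}

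\title{The Strict Hierarchy of Identifiability in Causal Abstractions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a causal graph is only known to lie in a given class, a causal effect may have one formula that is correct throughout the class, although no single do-calculus derivation holds throughout it. Yvernes, Clausel, Devijver and Gaussier proved this as the central step in a strict hierarchy of six notions of identifiability. Their proof uses a computer enumeration of do-calculus steps, the completeness of the adjustment criterion, and an existence theorem for structural causal models. We prove the whole hierarchy without these tools. We keep their central counterexample, and replace the enumeration with a two-paragraph argument based on the fact that adjacent vertices cannot be d-separated. One explicit pair of binary models then completes the separation.
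\end{abstract}

\section{Introduction}\label{sec:intro}

To predict the effect of a treatment without an experiment, one must express $P(\by\mid\Do(\bx))$ in terms of the observational distribution. If the causal diagram is known, the do-calculus of \citet{pearl1995} produces such an expression whenever one exists \citep{shpitser2006,huang2006}. Often, however, only a causal abstraction is available, and the diagram is merely known to belong to some class. One may then ask for a formula that is correct in every member of the class, or, more strongly, for a derivation that holds in every member.

The two requirements agree for some important abstractions, including partial ancestral graphs \citep{zhang2008,jaber2022} and cluster DAGs \citep{anand2023}. \citet{yvernes2025} conjectured that they differ in general. \citet{source} proved the conjecture, showing that even a common adjustment set does not guarantee a common derivation, and placed this result in a strict hierarchy. Their argument compares three derivation graphs \citep{derivationgraphs}, which are computed by machine. It is the only earlier proof we know. Since then, \citet{tikka2026} has studied systematically the transfer of a derivation from one diagram to another. In a different setting, with one graph and several marginals as inputs, \citet{kivva2026} have shown that do-calculus is incomplete because it only produces rational functions. That obstruction is absent here, since the adjustment formula is rational.

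This paper gives a simpler proof of the hierarchy. The three graphs in the central counterexample are due to \citet{source}, as is the idea of transferring a derivation from two of them to the third. We contribute the following.
\begin{itemize}
\item We prove the transfer by looking at single arrows (Lemma~\ref{lem:key}). The proof lists no rule applications and does not depend on what is conditioned on.
\item We obtain the contradiction from two explicit binary models, so neither the completeness of adjustment nor an existence theorem for models is needed.
\item We obtain all the other separations from the same three graphs and from graphs with one arrow.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:notions} recall the definitions. Section~\ref{sec:hierarchy} proves the hierarchy, and Section~\ref{sec:discussion} compares the proof with the original. The routine implications are checked in the Appendix. A reader who knows do-calculus will find the whole proof of the central separation in Example~\ref{ex:models} and Section~\ref{sec:main}.

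\section{Preliminaries}\label{sec:prelim}

\subsection{Diagrams and Models}

\paragraph{Graphs.}
A \emph{causal diagram} $\G$ on $\V$ has directed arrows ($\to$), possibly bidirected arrows ($\leftrightarrow$), and no directed cycle. Every vertex counts as its own ancestor and descendant. An inner vertex of a path is a \emph{collider} if both adjacent edges of the path have an arrowhead at it. A set $\bW$ \emph{blocks} a path if it contains a non-collider of the path, or if some collider of the path has no descendant in $\bW$. It \emph{d-separates} $\bA$ and $\bB$ if it blocks all paths between them. A path from $\bA$ is \emph{proper} if only its first vertex lies in $\bA$. A \emph{backdoor path} from $\bA$ is a proper path that begins with an arrowhead into $\bA$. In $\G_{\overline{\bS}\,\underline{\bB}}$, the overline deletes the edges with an arrowhead into $\bS$, and the underline deletes the directed arrows out of $\bB$.

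\paragraph{Models and queries.}
A \emph{structural causal model} (SCM) $\M$ defines each variable of $\V$ as a function of other variables of $\V$ and of independent exogenous variables. Its diagram $\G_\M$, assumed acyclic, has an arrow into each variable from each of its arguments in $\V$, and a bidirected arrow between any two variables that share an exogenous argument. Its distribution on $\V$ is $P_\M$. The intervention $\Do(\bx)$ replaces the equations of $\bX$ by constants. A \emph{query} is an expression $P(\by\mid\Do(\bx),\bw)$ with $\bY,\bX,\bW$ pairwise disjoint and $\bY\neq\emptyset$. A functional $\phi$ is \emph{valid} for the query in $\M$ if $\phi(P_\M)=P_\M(\by\mid\Do(\bx),\bw)$.

As in \citet{source}, formulas are read on their natural domains, which include the strictly positive distributions. The models we construct are strictly positive, so no conditioning event in them has probability zero.

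\subsection{Derivations and Criteria in a Single Graph}

A \emph{step} consists of one of the three rules below, together with pairwise disjoint sets $\bA,\bB,\bS,\bW\subseteq\V$. We take $\bA$ and $\bB$ nonempty, since otherwise the identity is trivial. The step \emph{holds in} $\G$ if $\bS\cup\bW$ d-separates $\bA$ and $\bB$ in the graph shown on the right:
\begin{align*}
\R1:&\quad P(\ba\mid\Do(\bs),\bb,\bw)=P(\ba\mid\Do(\bs),\bw), && \G_{\overline{\bS}},\\
\R2:&\quad P(\ba\mid\Do(\bs,\bb),\bw)=P(\ba\mid\Do(\bs),\bb,\bw), && \G_{\overline{\bS}\,\underline{\bB}},\\
\R3:&\quad P(\ba\mid\Do(\bs,\bb),\bw)=P(\ba\mid\Do(\bs),\bw), && \G_{\overline{\bS}\;\overline{\bB(\bW)}}.
\end{align*}
Here $\bB(\bW)$ consists of the vertices of $\bB$ that have no descendant in $\bW$ in the graph $\G_{\overline{\bS}}$. We say that the step \emph{deletes} the edges of $\G$ that are missing from the graph on the right.

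A \emph{derivation} is a finite sequence of steps, used in either direction, and of standard probability manipulations. It \emph{holds in} $\G$ if all its steps do. It \emph{identifies} a query if it turns the query into an expression without $\Do$.

\begin{definition}[Graphical criteria]\label{def:criteria}
Let $\bX,\bY,\bZ\subseteq\V$ be pairwise disjoint. Relative to $(\bX,\bY)$ in $\G$, the set $\bZ$ is
\begin{itemize}
\item a \emph{backdoor set} if it contains no descendant of $\bX$ and blocks every backdoor path from $\bX$ to $\bY$;
\item a \emph{frontdoor set} if (i) it meets every directed path from $\bX$ to $\bY$, (ii) $\emptyset$ blocks every backdoor path from $\bX$ to $\bZ$, and (iii) $\bX$ blocks every backdoor path from $\bZ$ to $\bY$;
\item an \emph{adjustment set} if it contains no forbidden vertex and blocks every proper path from $\bX$ to $\bY$ that is not directed towards $\bY$. The \emph{forbidden} vertices are the descendants of those vertices outside $\bX$ that lie on a proper directed path from $\bX$ to $\bY$.
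\end{itemize}
\end{definition}

We use two classical results without proof. The second is needed only for the implication ICA $\Rightarrow$ IG below, and for none of the separations.

\begin{theorem}[Soundness of do-calculus \citep{pearl1995}]\label{th:sound}
If a step holds in $\G$, then its identity is true in every SCM with diagram $\G$.
\end{theorem}

\begin{theorem}[Soundness of adjustment \citep{shpitser2010,perkovic2018}]\label{th:adjust}
If $\bZ$ is an adjustment set relative to $(\bX,\bY)$ in $\G$, then every SCM with diagram $\G$ satisfies
\[
P(\by\mid\Do(\bx))=\sum_{\bz}P(\by\mid\bx,\bz)P(\bz),
\]
where the right side means $P(\by\mid\bx)$ if $\bZ=\emptyset$.
\end{theorem}

\section{Identifiability in a Class of Diagrams}\label{sec:notions}

The following six notions are those compared by \citet{source}. The first two differ in what the analyst knows. The other four prescribe a method that must work throughout the class.

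\begin{definition}[IG and IGP]
Let $\Cl$ be a class of diagrams on $\V$. A query is \emph{identifiable through graphs} (IG) in $\Cl$ if one functional is valid for it in all SCMs $\M$ with $\G_\M\in\Cl$. Given a distribution $P^\star$, the query is \emph{identifiable through graphs knowing $P^\star$} (IGP) if one functional is valid for it in all such SCMs that also satisfy $P_\M=P^\star$.
\end{definition}

\begin{definition}[ICD, ICB, ICF and ICA]
A query is \emph{identifiable by common derivation} (ICD) in $\Cl$ if some derivation identifies it and holds in every member of $\Cl$. A query $P(\by\mid\Do(\bx))$ is \emph{identifiable by common backdoor} (ICB), \emph{frontdoor} (ICF) or \emph{adjustment} (ICA) if some set $\bZ$ is, respectively, a backdoor, frontdoor or adjustment set relative to $(\bX,\bY)$ in every member of $\Cl$.
\end{definition}

\section{The Strict Hierarchy}\label{sec:hierarchy}

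\begin{theorem}[Strict hierarchy \citep{source}]\label{th:main}
\leavevmode
\begin{enumerate}
\item[(a)] The following implications hold for every class of diagrams, every $P^\star$, and every query for which the notions involved are defined:
\[
\begin{array}{ccccccc}
 & & \mathrm{ICB} & \Longrightarrow & \mathrm{ICA} & & \\[2pt]
 & & \Downarrow & & \Downarrow & & \\[2pt]
\mathrm{ICF} & \Longrightarrow & \mathrm{ICD} & \Longrightarrow & \mathrm{IG} & \Longrightarrow & \mathrm{IGP}.
\end{array}
\]
\item[(b)] Each of the six converses has a counterexample, and neither of ICA and ICD implies the other.
\end{enumerate}
\end{theorem}

\subsection{The Implications}\label{sec:implications}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
IG implies IGP because IGP asks for validity in fewer models. A common derivation ends in a formula that is valid throughout the class by Theorem~\ref{th:sound}, so ICD implies IG. Likewise, ICA implies IG by Theorem~\ref{th:adjust}. ICB implies ICA because every backdoor set is an adjustment set. Finally, ICB and ICF imply ICD because Pearl's backdoor and frontdoor derivations depend only on $(\bX,\bY,\bZ)$ and hold wherever the respective criterion does. Appendix~\ref{app:implications} proves these last three facts.
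\end{proof}

\subsection{The Separations}

From now on the query is $P(y\mid\Do(x))$. Apart from graphs with one arrow, we only need the two forks and the chain of \citet{source}:
\[
\G_1:\ Z\leftarrow X\to Y,\qquad\quad
\G_2:\ X\leftarrow Z\to Y,\qquad\quad
\G_3:\ X\to Z\to Y.
\]

\subsubsection{Elementary Separations}

\begin{example}[Graphs with one arrow]\label{ex:arrow}
Let $\V=\{X,Y\}$, so that the only candidate for $\bZ$ in Definition~\ref{def:criteria} is $\emptyset$. In the class $\{X\leftarrow Y\}$, rule $\R3$ gives $P(y\mid\Do(x))=P(y)$, so ICD and IG hold. The path $X\leftarrow Y$ cannot be blocked, so ICA and ICB fail. In the class $\{X\to Y\}$, rule $\R2$ gives $P(y\mid\Do(x))=P(y\mid x)$, so ICD holds. The empty set does not meet the path $X\to Y$, so ICF fails.
\end{example}

\begin{example}[IG fails in $\{\G_2,\G_3\}$, although IGP can hold]\label{ex:models}
Let $U,N,N'$ be independent bits, where $U$ is fair and $N,N'$ have the law $q(0)=3/4$, $q(1)=1/4$. With $\oplus$ denoting addition modulo $2$, define
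\begin{align*}
\M_2:&\qquad Z=U,\qquad X=Z\oplus N,\qquad Y=Z\oplus N',\\
\M_3:&\qquad X=U,\qquad Z=X\oplus N,\qquad Y=Z\oplus N'.
\end{align*}
These models have diagrams $\G_2$ and $\G_3$, and the same positive distribution $P(x,y,z)=\frac12\,q(x\oplus z)\,q(y\oplus z)$. Under $\Do(x)$, we have $Y=U\oplus N'$ in $\M_2$ and $Y=x\oplus N\oplus N'$ in $\M_3$. Hence, for all $x,y\in\{0,1\}$,
\[
P_{\M_2}(y\mid\Do(x))=\tfrac12,
\qquad
P_{\M_3}(y\mid\Do(x))\in\{\tfrac38,\tfrac58\}.
\]
So IG fails in $\{\G_2,\G_3\}$, and therefore ICD fails too.

Now let $P^\star$ be uniform on $\{0,1\}^3$, the distribution obtained by making $N$ and $N'$ fair. The query equals $P(y)$ in $\G_2$ by $\R3$, and $P(y\mid x)$ in $\G_3$ by $\R2$; each of these steps isolates $X$. Both values are $1/2$ under $P^\star$, so IGP holds.
\end{example}

\subsubsection{Separating ICA and IG from ICD}\label{sec:main}

The root of a fork has an arrow to every other vertex. This fact alone leaves only two kinds of step that can hold in both forks.

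\begin{lemma}[Steps common to the two forks]\label{lem:key}
A step that holds in both $\G_1$ and $\G_2$ is either $\R2$ with $\bA=\{Y\}$ or $\R3$ with $\bB=\{Y\}$. Every step of either kind holds in $\G_3$.
\end{lemma}

\begin{proof}
An arrow between $\bA$ and $\bB$ cannot be blocked, so the step must delete every such arrow in both forks. Since $\bS$ is disjoint from $\bA\cup\bB$, only $\R3$ can delete an arrow from $\bA$ to $\bB$, and only $\R2$ can delete an arrow from $\bB$ to $\bA$. Now $X$ points to every other vertex in $\G_1$, and $Z$ points to every other vertex in $\G_2$. A nonempty set other than $\{Y\}$ contains $X$ or $Z$. Therefore
\[
\bA\neq\{Y\}\ \Longrightarrow\ \text{the rule is }\R3,
\qquad\quad
\bB\neq\{Y\}\ \Longrightarrow\ \text{the rule is }\R2.
\]
These conclusions exclude each other, so one of the disjoint sets $\bA,\bB$ equals $\{Y\}$ and the other does not. This proves the first claim.

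In $\G_3$, every path from another vertex to $Y$ is directed towards $Y$. If $\bA=\{Y\}$, then $\R2$ deletes the first arrow of every path from $\bB$ to $Y$. If $\bB=\{Y\}$, then $\bB(\bW)=\{Y\}$ because $Y$ has no children, so $\R3$ deletes the last arrow of every path from $\bA$ to $Y$. In both cases no path between $\bA$ and $\bB$ remains.
\end{proof}

\begin{proposition}[Neither ICA nor IG implies ICD]\label{prop:central}
In the class $\{\G_1,\G_2\}$, the query $P(y\mid\Do(x))$ is ICA and IG, but not ICD.
\end{proposition}

\begin{proof}
In $\G_1$, the only path from $X$ to $Y$ is $X\to Y$, and only $Y$ is forbidden. In $\G_2$, the only path is blocked by $Z$, and nothing is forbidden. So $\{Z\}$ is a common adjustment set. IG can be seen directly: the sum $\sum_z P(y\mid x,z)P(z)$ reduces to $P(y\mid x)$ in $\G_1$ and to $P(y)$ in $\G_2$, and these are the respective values of the query.

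By Lemma~\ref{lem:key}, a derivation that holds in $\G_1$ and $\G_2$ also holds in $\G_3$. By Example~\ref{ex:models}, no derivation that holds in $\G_2$ and $\G_3$ identifies the query. So ICD fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Since ICB implies ICD, ICB also fails in $\{\G_1,\G_2\}$. The eight required counterexamples are therefore as follows.
\begin{center}
\begin{tabular}{lll}
Class & Implications refuted & Shown in\\
\hline
$\{X\leftarrow Y\}$ & ICD $\Rightarrow$ ICB,\quad ICD $\Rightarrow$ ICA,\quad IG $\Rightarrow$ ICA & Example~\ref{ex:arrow}\\
$\{X\to Y\}$ & ICD $\Rightarrow$ ICF & Example~\ref{ex:arrow}\\
$\{\G_2,\G_3\}$ & IGP $\Rightarrow$ IG & Example~\ref{ex:models}\\
$\{\G_1,\G_2\}$ & ICA $\Rightarrow$ ICB,\quad ICA $\Rightarrow$ ICD,\quad IG $\Rightarrow$ ICD & Proposition~\ref{prop:central}
\end{tabular}
\end{center}
They cover the six converses and both directions between ICA and ICD.
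\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The Central Separation}

The original proof of Proposition~\ref{prop:central} has two parts. The first shows that every step common to $\G_1$ and $\G_2$ holds in $\G_3$. There are $72$ steps on three variables. \citet{source} determine by computer which of them hold in each graph, record the answers in derivation graphs, and relate these to derivations through step graphs. Lemma~\ref{lem:key} replaces this part. It is short because the exact list of common steps is never needed. A necessary condition in the forks, that no arrow between $\bA$ and $\bB$ survives, already implies a sufficient condition in the chain, that no path between them survives.

The second part produces two models that disagree. The original obtains a Gaussian model for $\G_3$ from the proof that the adjustment criterion is complete \citep{perkovic2018}. It then realizes the same density on $\G_2$ by an existence theorem for SCMs \citep[Proposition~7.1]{peters2017}. Example~\ref{ex:models} writes both models down.

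\subsection{The Other Separations}

Example~\ref{ex:models} adapts the noisy-copy construction by which \citet{source} separate IGP from IG on two variables. Placing it on $\{\G_2,\G_3\}$ lets one computation serve two purposes. Example~\ref{ex:arrow} replaces their use of the napkin graph, so that no separation needs latent confounding or more than three vertices.

To separate ICA from ICB, \citet{source} use the class $\{\G_1\}$, in which $\{Z\}$ is an adjustment set but not a backdoor set. This distinguishes the two criteria for a fixed set. However, $\emptyset$ is a backdoor set in $\G_1$, so ICB does hold in that class. Their claim is nevertheless correct, as the class $\{\G_1,\G_2\}$ shows.

\section{Conclusion}

The strictness of the hierarchy follows by hand from the soundness of do-calculus. Its central separation has a simple cause. A step that holds in both forks must isolate its two sides from each other in the chain as well, whereas the chain and the fork $\G_2$ can share a distribution and still disagree on the effect.

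\appendix
\section{Proofs for Section~\ref{sec:implications}}\label{app:implications}

The arguments in this appendix are classical \citep{pearl1995,shpitser2010} and are included for completeness. We use two observations.
\begin{enumerate}
\item[(O1)] \emph{An $\R2$ step holds in $\G$ if $\bS\cup\bW$ blocks every backdoor path from $\bB$ to $\bA$ in $\G$.}
Indeed, take an unblocked path from $\bB$ to $\bA$ in $\G_{\overline{\bS}\,\underline{\bB}}$. Its part from its last vertex in $\bB$ onwards is an unblocked backdoor path, and it stays unblocked when the deleted edges are restored.

\item[(O2)] \emph{An $\R3$ step with $\bW=\emptyset$ holds in $\G$ if every directed path from $\bB$ to $\bA$ meets $\bS$.}
Indeed, $\G_{\overline{\bS}\,\overline{\bB}}$ has no arrowhead into $\bS$, so a path in it from $\bB$ to $\bA$ that is not blocked by $\bS$ has no collider and avoids $\bS$. The path starts with an arrow out of $\bB$, so it is directed.
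\end{enumerate}

\paragraph{ICB $\Rightarrow$ ICA.}
Let $\bZ$ be a backdoor set. Forbidden vertices are descendants of $\bX$, so $\bZ$ contains none. Consider a proper path from $\bX$ to $\bY$ that is not directed towards $\bY$. If it is a backdoor path, then $\bZ$ blocks it. Otherwise it starts with an arrow out of $\bX$ and so has a collider. Its first collider is a descendant of $\bX$ and thus has no descendant in $\bZ$, so the path is again blocked. Hence $\bZ$ is an adjustment set.

\paragraph{ICB $\Rightarrow$ ICD.}
The derivation
\begin{equation}\label{eq:backdoor}
P(\by\mid\Do(\bx))
=\sum_{\bz}P(\by\mid\Do(\bx),\bz)\,P(\bz\mid\Do(\bx))
=\sum_{\bz}P(\by\mid\bx,\bz)\,P(\bz)
\end{equation}
holds in every graph in which $\bZ$ is a backdoor set, by (O1) for the first factor and (O2) for the second.

\paragraph{ICF $\Rightarrow$ ICD.}
In every graph in which $\bZ$ is a frontdoor set, the following derivation holds:
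\begin{align*}
P(\by\mid\Do(\bx))
&=\sum_{\bz}P(\bz\mid\Do(\bx))\,P(\by\mid\Do(\bx),\bz)\\
&=\sum_{\bz}P(\bz\mid\bx)\,P(\by\mid\Do(\bx,\bz)) &&\text{by (O1), using (ii) and (iii)}\\
&=\sum_{\bz}P(\bz\mid\bx)\,P(\by\mid\Do(\bz)) &&\text{by (O2), using (i).}
\end{align*}
No vertex of $\bX$ is a descendant of $\bZ$, because a shortest directed path from $\bZ$ to $\bX$, read backwards, would violate (ii). Together with (iii), this makes $\bX$ a backdoor set relative to $(\bZ,\bY)$. Applying \eqref{eq:backdoor} to $P(\by\mid\Do(\bz))$, with the roles of $\bX$ and $\bZ$ exchanged, completes the derivation.

\end{document}
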